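\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator\diag{diag}
\DeclareMathOperator\rk{rk}
\DeclareMathOperator\tr{tr}
\DeclareMathOperator\spa{span}
\newcommand{\R}{\mathbb R}
\newcommand{\Sy}{{\cal S}}

\begin{document}

\title{Spectrahedral descriptions of simple rank one generated cones: classification and size gaps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A spectrahedral cone is rank one generated (ROG) if its rank 1 matrices generate it. Hildebrand proved that the ROG representation of such a cone is essentially unique. We determine all the other representations. Let $K$ be a ROG cone of real symmetric $n\times n$ matrices, $n\ge2$, which contains a positive definite matrix and is simple, i.e., not a direct sum. Every linear matrix inequality of size at most $2n-2$ that describes $K$ has $X\succeq0$ as a direct summand, and for every such $K$ this fails at size $2n-1$. The sizes of irredundant descriptions, i.e., of those which cannot be restricted to a proper subspace, omit a sequence of intervals, and the largest omitted size is $\sqrt2\,n^{3/2}+O(n^{5/4})$. We classify the irredundant descriptions and find that they depend only on $n$. We also give a normal form for arbitrary descriptions. The results on sizes hold for a larger class of cones, which includes the generic strictly feasible spectrahedral cones of dimension at least $2n-1$. Within this class the normal form holds for the ROG cones and for no others.
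\end{abstract}

\section{Introduction}

Write $\Sy^n$ for the space of real symmetric $n\times n$ matrices and $\Sy^n_+$ for its positive semi-definite cone. We consider spectrahedral cones $K=L\cap\Sy^n_+$, where $L\subset\Sy^n$ is a linear subspace. We always assume that $K$ is {\it non-degenerate}, i.e., contains a positive definite matrix. Following Hildebrand \cite{H}, we say that $K$ is {\it rank one generated} (ROG) if each of its elements is a sum of rank 1 elements of $K$. A ROG cone is {\it simple} if it is not a non-trivial direct sum.

One convex cone can be defined by many linear matrix inequalities. This paper is concerned with the set of all of them.

\begin{definition}
A {\it description} of $K$ of size $N$ is a linear map $\Phi:L\to\Sy^N$ such that $K=\{X\in L\mid\Phi(X)\succeq0\}$. It is {\it irredundant} if no description is obtained by restricting the quadratic forms $\Phi(X)$ to a proper subspace of $\R^N$.
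\end{definition}

The descriptions of $K$ are exactly the linear isomorphisms of $K$ onto spectrahedral cones. The main theorem of \cite[Subsection 3.3]{H} states that if $K$ and its image are both ROG, then $\Phi$ is a congruence, up to padding with zeros. We ask how much of this rigidity remains when nothing is assumed about the image.

\subsection{Motivation}

There is a trivial way to produce descriptions. If $\Psi$ is linear and $\Psi(X)\succeq0$ on $K$, then $X\mapsto\diag(X,\Psi(X))$ is one. We say that a description {\it splits} if it has this form in some basis of $\R^N$.

Not every description splits. Take two copies of a Hankel matrix and let them overlap in one diagonal entry. We shall see that
\begin{equation}\label{overlap}
\begin{pmatrix}h_0&h_1&h_2\\h_1&h_2&h_3\\h_2&h_3&h_4\end{pmatrix}\succeq0
\quad\Longleftrightarrow\quad
\begin{pmatrix}h_0&h_1&h_2&0&0\\h_1&h_2&h_3&0&0\\h_2&h_3&h_4+h_0&h_1&h_2\\0&0&h_1&h_2&h_3\\0&0&h_2&h_3&h_4\end{pmatrix}\succeq0,
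\end{equation}
and that the description on the right is irredundant. The same recipe gives a description of size $2n-1$ for any $K$.

\bigskip

{\bf Lower bounds.} Let $K$ be a simple ROG cone with $n\ge2$. We show that this example is the smallest possible, in that every description of size at most $2n-2$ splits. A description of any size splits as soon as the image of $K$ contains a single rank 1 matrix.

The interval between $n$ and $2n-1$ is the first of about $\sqrt{2n}$ gaps. No irredundant description has a size $N$ with
\begin{equation}\label{gap}
r(n-1)+1<N<(r+1)n-\frac{r(r+1)}2
\end{equation}
for some integer $r\ge1$, and the endpoints of each non-empty gap are attained. For $n\ge6$ the list of sizes thus begins with
\[ n,\quad 2n-1,\quad 3n-3,\quad 3n-2,\quad 4n-6. \]
The largest integer missing from the list is $\sqrt2\,n^{3/2}+O(n^{5/4})$.

These statements have a dual meaning for sums of squares. If a linear map takes $\Sy^N_+$ onto the dual cone $K^*$, then its adjoint is a description of $K$. The cone of nonnegative univariate polynomials of degree at most $2n-2$ and the cone of nonnegative ternary quartics ($n=6$) are dual to simple ROG cones. Every linear parametrization of these cones by $\Sy^N_+$ with $N\le2n-2$ therefore contains the Gram matrix parametrization as a block.

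\bigskip

{\bf Earlier work.} The ROG cones themselves were classified by Blekherman, Sinn and Velasco \cite{BSV}. We do not use their classification. The {\it minimal} size of a description has been studied for various sets, see \cite{Kum,LS}. For a ROG cone it equals $n$ by \cite[Subsection 3.1]{H}. A description which does not split appears in \cite[Example 3.5]{H}, for $K\cong\Sy^2_+$. Helton, Klep and McCullough \cite{HKM} proved uniqueness of minimal pencils under the much stronger requirement that the solution sets agree for matrix-valued variables.

The closest result known to us is due to Cheung, Li and Poon \cite{CLP}. They showed that a linear isometry from the complex $n\times n$ matrices to the $N\times N$ matrices has $X$ or $X^T$ as a direct summand if $N\le2n-1$, and need not have one for larger $N$. They also treated unital maps of Hermitian matrices, for $N\le2n-2$. For the full matrix cone our first gap is a real counterpart of their result, and the credit for this phenomenon is theirs. The present paper deals with proper linear sections of the matrix cone and with all sizes $N$.

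The intervals \eqref{gap} resemble those in the gap conjecture for proper holomorphic maps between balls, see Faran \cite{Far} and Huang, Ji and Yin \cite{HJY}. We borrow two ideas from that subject. One is a case of Macaulay's growth estimate, as used by Grundmeier and Halfpap \cite{GH}. The other is to reach all large sizes by monomial examples, as done by D'Angelo and Lebl \cite{DL}.

\subsection{Outlook}

Section \ref{sec:prelim} collects elementary facts and reduces the study of irredundant descriptions of ROG cones to the simple case. It also introduces a family of descriptions which we call standard.

In Section \ref{sec:wide} we single out the class of {\it wide} cones. It contains the simple ROG cones with $n\ge2$ and the generic cones of dimension at least $2n-1$. We show that every description of a wide cone has a core built from copies of $X$.

In Section \ref{sec:construct} we construct irredundant descriptions. The results on sizes are proven in Section \ref{sec:sizes}, for all wide cones.

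In Section \ref{sec:class} we show that all descriptions of a simple ROG cone are standard, and we classify the irredundant ones. We then construct a non-standard description of every wide cone which is not ROG.

Open questions are listed in Section \ref{sec:concl}, and two counting lemmas are proven in the Appendix.

\section{Preliminaries}\label{sec:prelim}

This section fixes the terminology. The letter $Y$ denotes a positive definite element of $K$. Since such an element exists, we have $L=\spa K$. We identify $A\in\Sy^N$ with the forms $A[u]=u^TAu$ and $A[u,u']=u^TAu'$, so that $\R^N$ may be replaced by any real vector space of dimension $N$. A statement holds for {\it generic} values of a variable if it holds outside a proper algebraic subset.

For a ROG cone $K$ we put $Z=\{x\in\R^n\setminus\{0\}\mid xx^T\in K\}$. This set spans $\R^n$. By \cite[Subsection 4.1]{H}, $K$ is simple if and only if there is no decomposition $\R^n=H_1\oplus H_2$ into non-zero subspaces with $Z\subset H_1\cup H_2$. Moreover, in a suitable basis every ROG cone is a block-diagonal direct sum of simple ones.

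\subsection{Equivalence and compression}

A linear map $\Psi:L\to\Sy^N$ is {\it positive} if $\Psi(X)\succeq0$ for all $X\in K$. We write ${\cal N}(\Psi)$ for the common kernel of the matrices $\Psi(X)$, $X\in L$. Two maps $\Phi,\Phi'$ are {\it equivalent} if $\Phi'(X)=S^T\Phi(X)S$ for a fixed invertible matrix $S$. The {\it compression} of $\Phi$ to a subspace $U\subset\R^N$ is obtained by restricting all forms $\Phi(X)$ to $U$.

We shall repeatedly use the implication
\begin{equation}\label{kernels}
A\pm\varepsilon B\succeq0\ \text{ for some }\varepsilon>0\quad\Longrightarrow\quad\ker A\subset\ker B.
\end{equation}
Indeed, $Au=0$ forces $B[u]=0$, and then $(A+\varepsilon B)u=0$.

It follows that $\ker\Psi(Y)={\cal N}(\Psi)$ for every positive map $\Psi$. Hence every description is equivalent to $\diag(\Phi_0,0)$, where $\Phi_0$ is a description with $\Phi_0(Y)\succ0$. We call such a description $\Phi_0$ {\it non-degenerate}. Irredundant descriptions are non-degenerate.

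A description takes singular elements $X\in K$ to singular matrices. Otherwise we would have $\Phi(X-\varepsilon Y)\succeq0$ for small $\varepsilon>0$, although $X-\varepsilon Y\notin K$.

\begin{lemma}\label{sums}
Up to equivalence, the irredundant descriptions of $K_1\oplus K_2$ are the maps $(X_1,X_2)\mapsto\diag(\Phi_1(X_1),\Phi_2(X_2))$, where $\Phi_i$ is an irredundant description of $K_i$.
\end{lemma}

\begin{proof}
Let $\Phi$ be a non-degenerate description of the sum and let $Y_i\in K_i$ be positive definite. Put $U_1=\ker\Phi(0,Y_2)$ and $U_2=\ker\Phi(Y_1,0)$. Then $U_1\cap U_2=0$. By \eqref{kernels}, all $\Phi(0,X_2)$ annihilate $U_1$ and all $\Phi(X_1,0)$ annihilate $U_2$. The compression of $\Phi$ to $U_1\oplus U_2$ thus has the form $\diag(\Phi_1(X_1),\Phi_2(X_2))$, where $\Phi_i$ is positive and $\Phi_i(Y_i)\succ0$.

Suppose $\Phi_1(X_1)\succeq0$ and $\varepsilon>0$. Then $\Phi(X_1+\varepsilon Y_1,0)$ is positive definite on the kernel of $\Phi(0,Y_2)$. Hence $\Phi(X_1+\varepsilon Y_1,tY_2)\succ0$ for large $t$, and $X_1+\varepsilon Y_1\in K_1$. Letting $\varepsilon\to0$ we see that $\Phi_1$ describes $K_1$. Likewise $\Phi_2$ describes $K_2$. If $\Phi$ is irredundant, then $U_1\oplus U_2$ is the whole space and both $\Phi_i$ are irredundant.

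Conversely, let $\Phi_i$ be irredundant of size $N_i$, and suppose that the compression of $\diag(\Phi_1,\Phi_2)$ to a subspace $U$ is a description. Applying the above to this compression, we find that the compression of $\Phi_i$ to $U\cap\R^{N_i}$ describes $K_i$. Hence $U$ contains both spaces $\R^{N_i}$.
\end{proof}

Up to equivalence, the only irredundant description of $\Sy^1_+$ is the identity. From now on we assume $n\ge2$.

\subsection{Covering subspaces}

For a subspace $W\subset\R^{n\times m}$ and $v\in\R^n$, put $W(v)=\{a\in\R^m\mid va^T\in W\}$.

\begin{definition}
The subspace $W$ is {\it covering} if $W(v)\ne0$ for all $v\in\R^n$. It is {\it minimal covering} if in addition none of its proper subspaces is covering. It is {\it reduced} if the rows of its elements span $\R^m$.
\end{definition}

The space $W(v)$ is the kernel of a matrix which depends linearly on $v$, so the condition $W(v)\ne0$ is algebraic in $v$. Therefore $W$ is covering as soon as $W(v)\ne0$ on a non-empty open set.

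We associate to $W$ the positive map $\Phi_W$ of size $\dim W$ given by
\[ \Phi_W(X)[M]=\tr(M^TXM),\qquad X\in L,\ M\in W. \]
It is the compression of the $m$-fold sum $\diag(X,\dots,X)$ to $W$.

\begin{definition}\label{def:standard}
A linear map $\Phi:L\to\Sy^N$ is {\it standard} if
\begin{equation}\label{standard}
\Phi(X)[u]=\tr\big(V(u)^TXV(u)\big)+\Psi(X)[u],\qquad X\in L,\ u\in\R^N,
\end{equation}
where $V:\R^N\to\R^{n\times m}$ is linear, $\Psi$ is positive, and the image of ${\cal N}(\Psi)$ under $V$ is covering.
\end{definition}

Every standard map is a description. It is clearly positive. Moreover, for each $v$ there is $u\in{\cal N}(\Psi)$ with $V(u)=va^T$, $a\ne0$, and then $\Phi(X)[u]=|a|^2\,v^TXv$. Thus $\Phi(X)\succeq0$ implies $X\succeq0$. In particular, $\Phi_W$ is a description whenever $W$ is covering.

\section{Wide cones}\label{sec:wide}

Our lower bounds rest on two properties of the kernel vectors of the matrices in $K$. In this section we state them, verify them for two families of cones, and derive their consequences for descriptions.

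\subsection{Kernel vectors}

Let $\Omega$ be the set of vectors $v\in\R^n$ such that $Lv=\R^n$ and $v$ spans the kernel of some matrix $X_v\in K$. Here $Lv=\{Xv\mid X\in L\}$.

\begin{definition}
The cone $K$ is {\it wide} if $\Omega\ne\emptyset$ and there are $v,w\in\R^n$ for which the map $L\to\R^n\times\R^n$, $X\mapsto(Xv,Xw)$, has rank $2n-1$.
\end{definition}

This rank never exceeds $2n-1$, because $w^TXv=v^TXw$. For a wide cone it hence equals $2n-1$ for generic $(v,w)$. For non-zero $v,w$ the rank condition is equivalent to the implication
\begin{equation}\label{koszul}
p^TXv=q^TXw\ \ \forall\,X\in L\quad\Longrightarrow\quad p=\kappa w,\ q=\kappa v\ \text{ for some }\kappa\in\R.
\end{equation}

\begin{lemma}\label{open}
The set $\Omega$ is open. If it is non-empty, then $\Phi_W$ is a description of $K$ if and only if $W$ is covering, and an irredundant one if and only if $W$ is minimal covering.
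\end{lemma}

\begin{proof}
Let $v_0\in\Omega$. Choose an $n$-dimensional subspace $L_0\subset L$ with $L_0v_0=\R^n$. For $v$ near $v_0$ the map $L_0\to\R^n$, $X\mapsto Xv$, has an inverse $G_v$, which depends rationally on $v$. The matrix $X_{v_0}-G_v(X_{v_0}v)\in L$ annihilates $v$ and tends to $X_{v_0}$ as $v\to v_0$. For $v$ near $v_0$ it therefore has $n-1$ positive eigenvalues, and $v\in\Omega$.

Let $\Phi_W$ be a description and $v\in\Omega$. Then $\Phi_W(X_v)$ is singular, so $X_vM=0$ for some non-zero $M\in W$. Such a matrix has the form $va^T$. Hence $W(v)\ne0$ on $\Omega$, and $W$ is covering. The converse was noted above. The last claim follows because the compressions of $\Phi_W$ are the maps $\Phi_{W'}$ with $W'\subset W$.
\end{proof}

\subsection{Examples of wide cones}

\begin{lemma}\label{ROGwide}
Every simple ROG cone with $n\ge2$ is wide.
\end{lemma}

\begin{proof}
For $x,y\in Z$ consider the rational function $g_{xy}(X)=x^TX^{-1}y$ on $L$, and write $x\sim y$ if it is not identically zero. This relation is reflexive and symmetric. It is transitive, because the derivative of $g_{xz}$ in the direction $yy^T\in L$ equals $-g_{xy}g_{yz}$. Different equivalence classes are orthogonal with respect to the scalar product given by $Y^{-1}$. Since $Z$ spans $\R^n$ and $K$ is simple, there is only one class.

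Let $x_1,\dots,x_n\in Z$ be a basis. The positive definite matrices form an open subset of $L$, so we may choose $Y$ such that $g_{x_ix_1}(Y)\ne0$ for all $i$. Put
\[ v=Y^{-1}x_1,\qquad X_v=Y-\frac{x_1x_1^T}{x_1^TY^{-1}x_1}. \]
Then $X_v\in K$, and its kernel is spanned by $v$. The space $Lv$ contains the basis formed by the vectors $(x_i^Tv)x_i$. Hence $v\in\Omega$.

Since $K$ is ROG, we have $X_v=\sum_jy_jy_j^T$ with $y_j\in Z$, and these vectors span $v^\perp$. Choose $w$ such that $y_j^Tw\ne0$ for all $j$, and suppose that $p^TXv=q^TXw$ on $L$. Inserting $X=y_jy_j^T$ gives $q^Ty_j=0$ for all $j$, so $q=\kappa v$. Then $(p-\kappa w)^TXv=0$ on $L$, and $Lv=\R^n$ gives $p=\kappa w$. This proves \eqref{koszul}.
\end{proof}

A wide cone has dimension at least $2n-1$. The lemma therefore contains the bound $\dim K\ge2n-1$ of \cite[Subsection 6.3]{H}. Above this dimension, wideness is typical.

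\begin{lemma}\label{generic}
Let $2n-1\le d\le\dim\Sy^n$. There is a non-empty Zariski open set of $d$-dimensional subspaces $L\subset\Sy^n$ such that $L\cap\Sy^n_+$ is wide whenever $L$ lies in this set and contains a positive definite matrix.
\end{lemma}

\begin{proof}
Consider the following conditions on $L$.
\begin{itemize}
\item[(a)] The map $X\mapsto(Xe_1,Xe_2)$ has rank $2n-1$ on $L$.
\item[(b)] There are no non-zero $p,v\in\mathbb C^n$ with $p^TXv=0$ for all $X\in L$.
\item[(c)] The polynomial $\det|_L$ is non-zero and has no repeated factor.
\end{itemize}
Each is Zariski open. For (b) this holds because projection along $\mathbb P^{n-1}\times\mathbb P^{n-1}$ is a closed map. Each can also be satisfied. For (a) this is evident. Condition (b) holds if $L$ contains the Hankel matrices, since a product of non-zero univariate polynomials is non-zero. Condition (c) holds if $L$ contains the diagonal matrices. As the Grassmannian is irreducible, a generic $L$ satisfies all three.

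Let such an $L$ contain $Y\succ0$. By (c), the discriminant of $t\mapsto\det(X-tY)$ does not vanish identically in $X\in L$. Choose $X$ for which it is non-zero, and let $t$ be the smallest root. Then $X-tY$ lies in $K$ and has rank $n-1$. By (b) its kernel vector lies in $\Omega$. Together with (a) this proves the claim.
\end{proof}

\subsection{The core of a description}

The next lemma is our main tool. The idea is to follow a kernel vector of $\Phi(X_v)$ as $v$ varies, and to compare two such vectors by means of the symmetry of $\Phi(X)$.

\begin{lemma}\label{core}
Let $\Phi$ be a non-degenerate description of size $N$ of a wide cone $K$. Then there exist a polynomial map $s:\R^n\to\R^N$, a rational $N\times n$ matrix function $R$, a polynomial map $a:\R^n\to\R^m$ with $m\ge1$ linearly independent components, and an $m\times m$ matrix $J=\diag(\pm1,\dots,\pm1)$ such that
\begin{align}
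\Phi(X)s(v)&=R(v)Xv\qquad\forall\,X\in L,\label{id1}\\
R(v)^Ts(w)&=w\,a(w)^TJa(v).\label{id2}
\end{align}
Put $U=\spa\{s(v)\mid v\in\R^n\}$ and $W=\spa\{va(v)^T\mid v\in\R^n\}$. Then $W$ is covering and reduced. There is a linear bijection $V:U\to W$ with $V(s(v))=va(v)^T$, and
\begin{equation}\label{id3}
\Phi(X)[u]=\tr\big(JV(u)^TXV(u)\big)\qquad\forall\,X\in L,\ u\in U.
\end{equation}
\end{lemma}

\begin{proof}
Let $v\in\Omega$ and let $u\ne0$ be a kernel vector of $\Phi(X_v)$. If $X\in L$ and $Xv=0$, then $X_v\pm\varepsilon X\in K$ for small $\varepsilon$. By \eqref{kernels} we get $\Phi(X)u=0$.

Let $G_v$ be as in the proof of Lemma \ref{open}, and let $X_1,\dots,X_d$ be a basis of $L$. The matrices $X_i-G_v(X_iv)$ annihilate $v$. Stack their images under $\Phi$ into a $dN\times N$ matrix. This matrix is rational in $v$, and we have just seen that it has a non-zero kernel for $v$ in a non-empty open set. Hence its $N\times N$ minors vanish identically, and it has a non-zero kernel vector over the field of rational functions. Clearing denominators gives a non-zero polynomial map $s$ with
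\[ \Phi(X)s(v)=\Phi(G_v(Xv))s(v)\qquad\forall\,X\in L. \]
This is \eqref{id1}, with $R(v)p=\Phi(G_v(p))s(v)$.

Since $\Phi(X)$ is symmetric, \eqref{id1} yields
\[ \big(R(v)^Ts(w)\big)^TXv=\big(R(w)^Ts(v)\big)^TXw\qquad\forall\,X\in L. \]
By \eqref{koszul} there is a rational function $k$ such that $R(v)^Ts(w)=k(v,w)w$. Consequently
\begin{equation}\label{gram}
\Phi(X)[s(w),s(v)]=k(v,w)\,w^TXv\qquad\forall\,X\in L.
\end{equation}
Setting $X=Y$ shows that $k$ is symmetric and non-zero.

Let $\delta(v)$ be a common denominator of the entries of $R(v)$. The denominator of $k$ in lowest terms divides both $\delta(v)w_1$ and $\delta(v)w_2$, so it does not depend on $w$. By symmetry it does not depend on $v$ either, and $k$ is a polynomial. Diagonalizing its symmetric coefficient matrix, we obtain $k(v,w)=a(w)^TJa(v)$ with $a$ and $J$ as claimed. This proves \eqref{id2}.

The vectors $a(v)$ span $\R^m$ when $v$ runs through any non-empty open set. Hence $W$ is covering and reduced.

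For finitely many vectors $w_i$ and scalars $c_i$, put $u=\sum c_is(w_i)$ and $M=\sum c_iw_ia(w_i)^T$. By \eqref{gram} we have $\Phi(X)[u]=\tr(JM^TXM)$. As $\Phi(Y)\succ0$, the equality $M=0$ implies $u=0$. By \eqref{id2} we have $R(v)^Tu=MJa(v)$, so $u=0$ implies $M=0$. Thus $V:u\mapsto M$ is a well-defined bijection, and it satisfies \eqref{id3}.
\end{proof}

\begin{lemma}\label{m1}
If $m=1$ in Lemma \ref{core}, then $\Phi$ splits.
\end{lemma}

\begin{proof}
Since $W$ is covering, we have $W=\R^n$. Since $\Phi(Y)\succ0$, we have $J=1$. Let $E$ be the $N\times n$ matrix of $V^{-1}$. Then $E^T\Phi(X)E=X$ and $s(v)=a(v)Ev$. By \eqref{id1},
\[ \Phi(X)Ev=B(v)Xv,\qquad\text{where } B(v)=R(v)/a(v). \]

We claim that $B$ is constant. Let $b(v)^T$ be one of its rows, and let $v,w$ be generic. For each $X\in L$ the function $b(v)^TXv$ is linear in $v$. Together with $Lv=\R^n$ this gives $b(2v)=b(v)$. It also gives
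\[ \big(b(v+w)-b(v)\big)^TXv=\big(b(w)-b(v+w)\big)^TXw\qquad\forall\,X\in L. \]
By \eqref{koszul} the two differences equal $\kappa w$ and $\kappa v$, so $b(w)-b(v)$ is a multiple of $v+w$. Replacing $v$ by $2v$ shows that it is also a multiple of $2v+w$. Hence it is zero, which proves the claim.

Thus $\Phi(X)E=BX$ for all $X\in L$. From $E^TBY=Y$ we get $E^TB=I$, so that $\R^N=U\oplus\ker B^T$. The two summands are orthogonal with respect to every form $\Phi(X)$. The block on $U$ is $X$, and the other block is positive because $\Phi$ is.
\end{proof}

\section{Construction of irredundant descriptions}\label{sec:construct}

By Lemma \ref{open}, a minimal covering subspace yields an irredundant description of every wide cone. In this section we build such subspaces from monomials.

Let $t\ge0$ and $r_1,\dots,r_t\in\{1,\dots,n-1\}$, and put $m=1+\sum_ir_i$. Define monomials in $v_2,\dots,v_n$ by $\mu_1=1$ and $\mu_{i+1}=\mu_iv_{r_i+1}$. Let $a(v)\in\R^m$ consist of the entry 1, followed by the groups
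\[ \mu_iv_2,\ \dots,\ \mu_iv_{r_i+1},\qquad i=1,\dots,t. \]
Group $i$ consists of distinct monomials of degree $i$, and $\mu_i$ is the entry immediately before this group. Put
\[ W_{r_1\dots r_t}=\spa\{va(v)^T\mid v\in\R^n,\ v_1=1\}. \]

\begin{lemma}\label{monomial}
The subspace $W=W_{r_1\dots r_t}$ is minimal covering, and
\[ \dim W=m(n-1)+1-\sum_{i=1}^t\binom{r_i}2. \]
If $v_1=1$, then $W(v)$ is spanned by $a(v)$.
\end{lemma}

\begin{proof}
The dimension of $W$ equals the number of distinct monomials among the entries of $va(v)^T$, with $v_1=1$. The first column contributes $n$ monomials. In rows $2,\dots,n$, the columns of group $i$ contribute $r_i(n-1)-\binom{r_i}2$ monomials, all of degree $i+1$. The entries of these columns in the first row already occur in the column of $\mu_i$. Summing up gives the formula.

Each entry $a_j$ with $j>1$ has the form $v_qa_l$ with $l<j$. All $M\in W$ then satisfy $M_{1j}=M_{ql}$. If $v_1=1$ and $vb^T\in W$, this gives $b_j=v_qb_l$, and by induction $b=b_1a(v)$. Hence $W(v)$ is spanned by $a(v)$.

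In particular, $W(v)\ne0$ on the open set $v_1\ne0$, so $W$ is covering. A covering subspace of $W$ must contain all generators $va(v)^T$, so $W$ is minimal.
\end{proof}

\begin{example}\label{hyperplane}
For $t=1$ and $r_1=1$ we get the hyperplane $M_{12}=M_{21}$ in $\R^{n\times2}$. Left multiplication by an invertible matrix preserves minimal covering subspaces. Hence the hyperplane $C^\perp=\{M\mid\tr(C^TM)=0\}$ is minimal covering for every $C\in\R^{n\times2}$ of rank 2. It gives an irredundant description of size $2n-1$ of every wide cone.

The hyperplane $M_{n1}=M_{12}$ produces two overlapping copies of $X$, as in \eqref{overlap}. For $K=\Sy^2_+$ this description is equivalent to the $3\times3$ one in \cite[Example 3.5]{H}.
\end{example}

\section{Sizes of descriptions}\label{sec:sizes}

This section contains the lower bounds. By Lemmas \ref{ROGwide} and \ref{generic}, its two theorems apply to simple ROG cones and to generic cones of dimension at least $2n-1$.

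In the situation of Lemma \ref{core}, $\dim W$ equals the dimension of the span of the polynomials $v_ia_j(v)$. Lemma \ref{macaulay} in the Appendix therefore gives
\begin{equation}\label{lower}
N\ge\dim W\ge jn-\binom j2\qquad\text{for }j=1,\dots,m.
\end{equation}

\subsection{The first gap}

\begin{theorem}\label{first}
Let $K\subset\Sy^n_+$ be wide. Every description of $K$ of size at most $2n-2$ splits. There is a description of size $2n-1$ which does not split.
\end{theorem}

\begin{proof}
We may assume that the description is non-degenerate. If $m\ge2$ in Lemma \ref{core}, then \eqref{lower} gives $N\ge2n-1$. Hence $N\le2n-2$ forces $m=1$, and Lemma \ref{m1} applies. The descriptions in Example \ref{hyperplane} are irredundant of size $2n-1>n$, so they do not split.
\end{proof}

\begin{corollary}\label{onerank}
Let $K$ be a simple ROG cone and $\Phi$ a description of any size. If $\rk\Phi(X)=1$ for some $X\in K$, then $\Phi$ splits.
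\end{corollary}

\begin{proof}
We may again assume $\Phi$ non-degenerate. Decomposing $X$ into rank 1 elements of $K$, we find $x\in Z$ with $\rk\Phi(xx^T)=1$. The map $U\to\R^m$, $u\mapsto V(u)^Tx$, is surjective, because its image contains all vectors $(x^Tv)a(v)$. By \eqref{id3}, the restriction of $\Phi(xx^T)$ to $U$ is the pull-back of $J$ under this map and has rank $m$. Hence $m=1$, and Lemma \ref{m1} applies.
\end{proof}

If the image of $K$ is ROG, then $\Phi(xx^T)$ has rank 1 for all $x\in Z$, since it generates an extreme ray. The second block of the split form then vanishes. This recovers Hildebrand's theorem for simple cones.

\subsection{The higher gaps}

\begin{theorem}\label{gaps}
Let $K\subset\Sy^n_+$ be wide, and let $\Sigma$ be the set of sizes of its irredundant descriptions.
\begin{itemize}
\item[(i)] We have $\min\Sigma=n$, and no $N\in\Sigma$ satisfies \eqref{gap} for any $r\ge1$.
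\item[(ii)] The interval \eqref{gap} contains an integer if and only if $\binom r2\le n-3$. In this case both of its endpoints belong to $\Sigma$.
\item[(iii)] The largest integer not in $\Sigma$ is $\sqrt2\,n^{3/2}+O(n^{5/4})$, with an absolute implied constant.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $\Phi$ be irredundant of size $N$, and apply Lemma \ref{core}. If $V(u)=vb^T\ne0$, then $\Phi(X)[u]=(b^TJb)\,v^TXv$ by \eqref{id3}. Setting $X=Y$ shows that $b^TJb>0$. Hence for every covering subspace $W'\subset W$, the compression of $\Phi$ to $V^{-1}(W')$ is a description. By irredundancy, $U=\R^N$ and $W$ is minimal covering.

A subspace of $\R^{n\times m}$ of dimension $m(n-1)+1$ meets every $m$-dimensional subspace non-trivially, and is therefore covering. Thus $N=\dim W\le m(n-1)+1$. If $m\le r$, this gives $N\le r(n-1)+1$. If $m\ge r+1$, then \eqref{lower} with $j=r+1$ gives $N\ge(r+1)n-r(r+1)/2$.

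Finally, \eqref{lower} with $j=1$ gives $N\ge n$, and Lemma \ref{monomial} with $t=0$ gives $n\in\Sigma$.

(ii) The endpoints differ by $n-1-\binom r2$, which proves the first claim. The left endpoint is obtained from Lemma \ref{monomial} with $t=r-1$ and all $r_i=1$. The right one is obtained with $t=1$ and $r_1=r$. This choice is admissible, because $\binom r2\le n-3$ implies $r\le n-1$.

(iii) Let $n\ge3$ and let $r$ be maximal with $\binom r2\le n-3$. Then $r\ge\sqrt{2n-4}-1$, and $r(n-1)+2\notin\Sigma$. This gives the lower estimate.

For the upper estimate, write a given integer $N$ as $m(n-1)+1-e$ with $0\le e\le n-2$. By Lemma \ref{binomials} we have $e=\sum_i\binom{r_i}2$ with $1\le r_i\le n-1$ and $\sum_ir_i\le\rho$, where $\rho=\sqrt{2n}+3(8n)^{1/4}+2$. If $N\ge(\rho+1)(n-1)+1$, then $m-1\ge\rho$. We may then append terms $r_i=1$ until $\sum_ir_i=m-1$, and Lemma \ref{monomial} shows that $N\in\Sigma$.
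\end{proof}

\section{Classification of descriptions}\label{sec:class}

So far the ROG property has served mainly to establish wideness. In this section we use it to determine the signs in $J$ and the part of $\Phi$ outside the core. We then show that it cannot be dispensed with.

\subsection{Simple ROG cones}

\begin{theorem}\label{normalform}
Let $K\subset\Sy^n_+$ be a simple ROG cone, $n\ge2$. A linear map $\Phi:L\to\Sy^N$ is a description of $K$ if and only if it is standard.
\end{theorem}

\begin{proof}
We know that standard maps are descriptions. Let $\Phi$ be a description. Appending a zero block preserves standardness, so we may assume $\Phi$ non-degenerate and apply Lemma \ref{core}.

Let $x\in Z$. As in the proof of Corollary \ref{onerank}, the map $U\to\R^m$, $u'\mapsto V(u')^Tx$, is surjective, and it pulls $J$ back to the restriction of $\Phi(xx^T)\succeq0$. Hence $J=I$.

Next we extend $V$ to $\R^N$. Fix $u\in\R^N$ and $x\in Z$. If $u'\in U$ and $V(u')^Tx=0$, then $\Phi(xx^T)[u']=0$ by \eqref{id3}, and so $\Phi(xx^T)u'=0$. Therefore there is $c\in\R^m$ such that
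\[ \Phi(xx^T)[u,u']=c^TV(u')^Tx\qquad\forall\,u'\in U. \]
Insert $u'=s(v)$, use \eqref{id1}, and cancel the factor $x^Tv$. This gives
\[ x^TR(v)^Tu=c^Ta(v). \]
Since $Z$ spans $\R^n$, every component of $R(v)^Tu$ is a linear combination of the components of $a(v)$. So there is a unique matrix $V(u)\in\R^{n\times m}$ with $R(v)^Tu=V(u)a(v)$. It depends linearly on $u$, and by \eqref{id2} it agrees with the former $V$ on $U$.

Define $\Psi$ by \eqref{standard}. By \eqref{id1},
\[ \Phi(X)[u,s(v)]=a(v)^TV(u)^TXv=\tr\big(V(u)^TXV(s(v))\big) \]
for all $X\in L$ and $u\in\R^N$. Hence $U\subset{\cal N}(\Psi)$, and the image of ${\cal N}(\Psi)$ under $V$ contains the covering subspace $W$.

It remains to show that $\Psi$ is positive. Given $x\in Z$ and $u\in\R^N$, choose $u'\in U$ with $V(u')^Tx=V(u)^Tx$. Then
\[ \Psi(xx^T)[u]=\Psi(xx^T)[u-u']=\Phi(xx^T)[u-u']\ge0. \]
Since the matrices $xx^T$ generate $K$, the map $\Psi$ is positive.
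\end{proof}

\begin{theorem}\label{irredundant}
Let $K\subset\Sy^n_+$ be a simple ROG cone, $n\ge2$. Up to equivalence, its irredundant descriptions are exactly the maps $\Phi_W$, where $W\subset\R^{n\times m}$ is reduced and minimal covering. Two such subspaces $W\subset\R^{n\times m}$ and $W'\subset\R^{n\times m'}$ give equivalent descriptions if and only if $m=m'$ and $W'=WO$ for an orthogonal matrix $O$.
\end{theorem}

\begin{proof}
Let $\Phi$ be irredundant. The proof of Theorem \ref{gaps}(i) shows that $U=\R^N$ and that $W$ is minimal covering. The proof of Theorem \ref{normalform} shows that $J=I$. By \eqref{id3}, $\Phi$ is equivalent to $\Phi_W$. Conversely, all these maps are irredundant descriptions by Lemma \ref{open}.

Clearly $\Phi_{WO}$ is equivalent to $\Phi_W$. Now let $T:W\to W'$ be a linear bijection carrying $\Phi_W$ to $\Phi_{W'}$. For $v\in\Omega$ it maps the kernel of $\Phi_W(X_v)$ onto that of $\Phi_{W'}(X_v)$. These kernels consist of the matrices of the form $va^T$ in $W$ and $W'$, respectively. As $v$ runs through $\Omega$ they span covering subspaces, so by minimality they span $W$ and $W'$.

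Let $v,w\in\Omega$, $T(va^T)=vb^T$ and $T(w\tilde a^T)=w\tilde b^T$. Then $(a^T\tilde a-b^T\tilde b)\,v^TXw=0$ for all $X\in L$. As $Lw=\R^n$, we get $a^T\tilde a=b^T\tilde b$. Since $W$ and $W'$ are reduced, the vectors $a$ which occur span $\R^m$ and the vectors $b$ span $\R^{m'}$. Hence $m=m'$, and there is one orthogonal matrix $O$ with $b=O^Ta$ for all these pairs. Thus $T(M)=MO$ on $W$.
\end{proof}

The cone $K$ enters this classification only through $n$. In particular, restriction from $\Sy^n$ to $L$ is a bijection between the equivalence classes of irredundant descriptions of $\Sy^n_+$ and those of $K$.

Continuous families occur already at size $2n-1$. Two matrices $C,C'$ in Example \ref{hyperplane} give equivalent descriptions exactly when $CC^T$ and $C'C'^T$ are proportional.

\subsection{Cones which are not ROG}

We now construct a non-standard description of every wide cone which is not ROG. The idea is to create a slack which is positive on all matrices of rank at least 2, and to let it absorb a term that is not positive on $K$.

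\begin{theorem}\label{converse}
A wide cone is ROG if and only if all its descriptions are standard.
\end{theorem}

\begin{proof}
The proof of Theorem \ref{normalform} uses only that $K$ is wide and ROG. This gives one direction. Let now $K$ be wide and not ROG, and let $\lambda_2(X)$ denote the second largest eigenvalue of $X$.

{\it A separating functional.} The rank 1 matrices of trace 1 in $K$ have a compact, possibly empty, convex hull, which misses some $\hat X\in K$ of trace 1. Hence there is a linear functional $\ell$ on $L$ which is strictly positive on the rank 1 matrices in $K$ and satisfies $\ell(\hat X)<0$. On the compact set $\{X\in K\mid\tr X=1,\ \ell(X)\le0\}$ the function $\lambda_2$ has a positive minimum. After scaling $\ell$ we thus have
\begin{equation}\label{slack}
n^{-2}\lambda_2(X)+\ell(X)>0\qquad\forall\,X\in K\setminus\{0\}.
\end{equation}

{\it The description.} Let $W$ and $a$ be as in Section \ref{sec:construct}, with $t=\binom n2$ and all $r_i=n-1$. For $M\in\R^{n\times m}$, let $M^{(i)}$ be the $n\times n$ submatrix formed by the columns belonging to $\mu_i,\mu_iv_2,\dots,\mu_iv_n$. For a generator $M=va(v)^T$ of $W$ it equals $\mu_ivv^T$. Hence $M^{(i)}$ is symmetric for all $M\in W$.

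Enumerate the pairs $p<q$ in $\{1,\dots,n\}$ by $i=1,\dots,t$. Choose $M_0\in\R^{n\times m}$ such that
\[ M_0^{(i)}-(M_0^{(i)})^T=e_pe_q^T-e_qe_p^T\qquad\text{for the $i$-th pair }(p,q). \]
This can be done successively in $i$, because $M_0^{(i)}$ shares only its first column with the earlier submatrices. Define $\Phi$ on the space $W\oplus\R$ by
\[ \Phi(X)[(M,\tau)]=\tr(P^TXP)+\tau^2\ell(X),\qquad P=M+\tau M_0. \]

Let $X\in K$, and let $x,y$ be orthonormal eigenvectors for its two largest eigenvalues. For the $i$-th pair $(p,q)$ we have
\[ |\tau(x_py_q-x_qy_p)|=|x^TP^{(i)}y-y^TP^{(i)}x|\le|P^Tx|+|P^Ty|. \]
The squares $(x_py_q-x_qy_p)^2$ sum to 1, so one of them is at least $2n^{-2}$. It follows that $|P^Tx|^2+|P^Ty|^2\ge n^{-2}\tau^2$, and hence
\begin{equation}\label{estimate}
\Phi(X)[(M,\tau)]\ge\tau^2\big(n^{-2}\lambda_2(X)+\ell(X)\big).
\end{equation}
By \eqref{slack}, $\Phi$ is positive. Its compression to $W$ is the description $\Phi_W$. Therefore $\Phi$ is a description.

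{\it It is not standard.} Suppose that \eqref{standard} holds with $V:W\oplus\R\to\R^{n\times m'}$ and $\Psi$ as in Definition \ref{def:standard}. The set $\Omega$ is open and invariant under non-zero scaling. So it meets the affine hyperplane $v_1=1$ in a non-empty relatively open set $\Omega_1$.

For $v\in\Omega_1$ there is $u=(M,\tau)\in{\cal N}(\Psi)$ with $V(u)=vb^T\ne0$. Then $\Phi(X_v)[u]=0$. By \eqref{slack} and \eqref{estimate} we get $\tau=0$, and then $X_vM=0$. By Lemma \ref{monomial}, $M$ is a non-zero multiple of $va(v)^T$. Hence $(va(v)^T,0)\in{\cal N}(\Psi)$, and $V$ maps this vector to $vb(v)^T$ for some $b(v)\in\R^{m'}$.

Evaluate $\Phi(X)$ on two such vectors. For $v,w\in\Omega_1$ we obtain
\[ \big(a(v)^Ta(w)-b(v)^Tb(w)\big)\,v^TXw=0\qquad\forall\,X\in L, \]
so $a(v)^Ta(w)=b(v)^Tb(w)$. The vectors $a(v)$, $v\in\Omega_1$, span $\R^m$. After an orthogonal transformation of $\R^{m'}$ we may therefore assume that $b(v)^T=(a(v)^T,0)$.

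Let $u_0=(0,1)$, and partition $V(u_0)=(M_1,M_2)$ accordingly. Evaluating $\Phi(X)$ on $u_0$ and $(va(v)^T,0)$ gives
\[ a(v)^TM_0^TXv=a(v)^TM_1^TXv\qquad\forall\,X\in L,\ v\in\Omega_1. \]
Since $Lv=\R^n$, this implies $M_1=M_0$. Evaluating the quadratic form $\Phi(X)$ at $u_0$ now yields
\[ \ell(X)=\tr(M_2^TXM_2)+\Psi(X)[u_0]\ge0\qquad\forall\,X\in K. \]
This contradicts $\ell(\hat X)<0$.
\end{proof}

\section{Conclusions and open questions}\label{sec:concl}

For a simple ROG cone of $n\times n$ matrices, $n\ge2$, we have determined how far the uniqueness theorem of \cite{H} extends. Up to a redundant block, the description is unique among those of size at most $2n-2$ (Theorem \ref{first}) and among those whose image contains a rank 1 matrix (Corollary \ref{onerank}). From size $2n-1$ on there are other descriptions. The irredundant ones are the same for all such cones (Theorem \ref{irredundant}), and their sizes have gaps up to about $\sqrt2\,n^{3/2}$ (Theorem \ref{gaps}). The gaps are shared by all wide cones, while the normal form \eqref{standard} distinguishes the ROG cones among them (Theorem \ref{converse}).

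Two questions remain open. First, we have not determined every size below the last gap. For example, our results do not decide whether $4n-5$ occurs when $n$ is large. For simple ROG cones this amounts to finding the possible dimensions of minimal covering subspaces. Second, cones of dimension less than $2n-1$ are never wide. We do not know the smallest dimension in which Theorem \ref{first} holds for generic cones.

\appendix

\section{Two counting lemmas}

The lemmas in this section do not involve cones. The first is a known case of Macaulay's estimate, compare \cite[Proposition 3]{GH}. We include a direct proof.

\begin{lemma}\label{macaulay}
Let $a_1,\dots,a_j\in\R[v_1,\dots,v_n]$ be linearly independent. Then the products $v_ia_l$ span a space of dimension at least $jn-\binom j2$.
\end{lemma}

\begin{proof}
Fix a monomial order. After a change of basis, the polynomials $a_l$ have distinct leading monomials $\nu_l$. Each set $B_l=\{v_1\nu_l,\dots,v_n\nu_l\}$ has $n$ elements, and they are leading monomials of elements of the span. For $l\ne l'$, a common element of $B_l$ and $B_{l'}$ must be the least common multiple of $\nu_l$ and $\nu_{l'}$. So $|B_l\cap B_{l'}|\le1$, and the union of the sets $B_l$ has at least $jn-\binom j2$ elements. Polynomials with distinct leading monomials are linearly independent, which proves the claim.
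\end{proof}

\begin{lemma}\label{binomials}
Every integer $e$ with $0\le e\le n-2$ can be written as $\sum_i\binom{r_i}2$, where $1\le r_i\le n-1$ and $\sum_ir_i\le\sqrt{2n}+3(8n)^{1/4}+2$.
\end{lemma}

\begin{proof}
Let $r_1\ge1$ be maximal with $\binom{r_1}2\le e$, and put $e_1=e-\binom{r_1}2$. Then $e_1\le r_1-1\le\sqrt{2n}$. Let $r_2\ge1$ be maximal with $\binom{r_2}2\le e_1$, and put $e_2=e_1-\binom{r_2}2$. Then $e_2\le r_2-1\le\sqrt{2e_1}\le(8n)^{1/4}$.

Append $e_2$ terms equal to 2. The sum of all terms is $r_1+r_2+2e_2$, which satisfies the stated bound. Each term satisfies $\binom{r_i}2\le n-2<\binom n2$, so $r_i\le n-1$.
\end{proof}

\end{document}
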